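# A prediction lower bound for iterative model averaging in ultrahigh-dimensional linear regression with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines how much the iterative model averaging method of Ding, Su and Zhang can gain from averaging, with $n$ observations and $p\ge n$ covariates. Suppose that the signal variance is bounded, the covariance eigenvalues are bounded below, and the errors have finite variance and a sub-Gaussian score. If $M^6\log n\sqrt{\log p/n}\to0$, we prove that, uniformly in $m\le M$, the estimator after $m$ iterations is asymptotically supported on at most $m$ covariates. No sparsity of the coefficients and no gap between marginal correlations is assumed. The excess prediction risk is therefore at least that of the best $m$-covariate model, up to a vanishing term. The result covers complete data with sub-Gaussian covariates. It also covers kernel imputation of responses missing at random, for bounded covariates under positivity, smoothness and bandwidth conditions. In a complete-data Gaussian one-factor model with $n^2\le p\le\exp(n^\alpha)$, $\alpha<1$, the risk stays above a constant multiple of $1/m$ for polynomially many iterations, whereas sufficiently tempered weights reduce it geometrically to order $\log p/n$. For a fixed number of iterations, we determine the tempering that this model requires up to a factor $\log n$.

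**Keywords:** anti-concentration; Bayesian information criterion; iterative model averaging; lower bound; missing response data

**Mathematics Subject Classification:** 62D10, 62J05

## 1. Introduction

Regression problems in genomics and epidemiology often combine a very large number of correlated covariates with incompletely observed responses. Many covariates then predict about equally well, and it is natural to average over them instead of choosing one.

Lan et al. [2] proposed to average all univariate regressions with weights given by the Bayesian information criterion (BIC), and to repeat this step on the residuals. Ding et al. [1] combined that procedure with kernel multiple imputation and called the result iterative model averaging (IMA). Their Theorems 3.1 and 3.3 state that one covariate takes all the weight when the two largest squared marginal coefficients are separated by a constant. They add that leading covariates without such a gap receive nearly equal weights. Tied covariates are thus where IMA would be expected to improve on selection methods such as $L_2$-boosting [3], which use at most $m$ covariates in $m$ steps.

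A single round of weighting is known to handle ties poorly. Following Berk [4], Yang and Zhu [5] and Huggins and Miller [6] showed that, among a fixed number of distinct and equally misspecified models, the posterior concentrates on one at random. Lecué and Mendelson [7] proved that exponential weights at low temperature can be suboptimal. In high dimensions, Belloni et al. [8] bounded the probability that two Gaussian maxima are close, and the preprint [9] studies how many coordinates of a Gaussian vector lie near its maximum.

These results concern a family of candidates fixed in advance, and they cannot simply be iterated. The residual at iteration $m$ depends nonlinearly on the same noise that must break the next tie. There are about $p^m$ possible histories, while the bound on the probability of a near tie is only polynomially small. Moreover, the iteration itself can create ties that the noise does not break (Examples 4.1 and 4.2).

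This paper gives a gap-free result along the path of IMA. Under a sparse eigenvalue condition, a bounded signal and smooth errors, each iteration admits essentially at most one new covariate (Theorem 3.1). When $\log p\le n^\alpha$ with $\alpha<1$, this remains true for polynomially many iterations. We verify the design condition for the imputation of [1] with bounded covariates and a compactly supported kernel. This yields a risk lower bound for each coefficient vector, and not only in the worst case (Theorem 3.2). In a complete-data one-factor model, BIC weights consequently need exponentially more iterations than flatter weights to reach the same accuracy (Theorem 4.1). To our knowledge, no earlier result controls the support of this iteration without a gap condition.

The proof starts from integration by parts for Gibbs weights, a standard device in spin glasses [10] and online learning [11]. It also uses the nodewise lasso directions of Zhang and Zhang [12], and Maurey's sampling argument in the form used by Oliveira [13]. There are two new ingredients. The first is a perturbation of the noise that raises one covariate's score while leaving all earlier fitted coefficients unchanged. The second is a telescoping inequality that keeps the error from growing exponentially with the number of iterations.

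Section 2 describes the procedure, and Section 3 states the general results. Section 4 gives examples that show their consequences and limits. Sections 5 and 6 contain conclusions and open questions. The theorems are proved in the Appendix.

## 2. Methodologies

### 2.1. Multiple imputation as a linear map

Consider the model
$$y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i=(x_{i1},\dots,x_{ip})^\top$ and $p=p_n\ge n\ge2$. Let $\delta_i=1$ if $y_i$ is observed and $\delta_i=0$ otherwise, and put $\mathcal O=\{i:\delta_i=1\}$. The errors are independent of the covariates and of the $\delta_i$, so the responses are missing at random. We write $\pi(X)=\Pr(\delta=1\mid X)$.

For each $i\notin\mathcal O$ and each $j\le p$, the procedure of [1] independently draws $\mathcal K\ge1$ donors $l\in\mathcal O$ with probabilities proportional to $K\{(x_{lj}-x_{ij})/h\}$. If these values all vanish, the donors are drawn uniformly. The imputed value $\hat y_i$ is the mean of the $p\mathcal K$ donated responses, and $\hat y_i=y_i$ for $i\in\mathcal O$.

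Let $Y=(y_i)_{i\in\mathcal O}=\mu+\varepsilon$, where $\mu=(X_i^\top\beta_0)_{i\in\mathcal O}$. Then
$$\hat Y=(\hat y_1,\dots,\hat y_n)^\top=\mathbf AY,$$
where $\mathbf A$ is independent of the errors. The rows of $\mathbf A$ are probability vectors, and those indexed by $\mathcal O$ form an identity matrix. For complete data, $\mathbf A=\mathbf I$.

### 2.2. Iterative model averaging with tempered weights

After imputation, the columns of the design matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ are rescaled so that $\|\mathbf x_j\|^2=n$. Starting from $\hat\beta^0=0$, iteration $m$ computes
$$\hat Y^{(m)}=\hat Y-\mathbf X\hat\beta^{m-1},\qquad \hat\beta_{mj}=\mathbf x_j^\top\hat Y^{(m)}/n,$$
$$\mathrm{BIC}_{m0}=n\log\|\hat Y^{(m)}\|^2,\qquad \mathrm{BIC}_{mj}=n\log\|\hat Y^{(m)}-\mathbf x_j\hat\beta_{mj}\|^2+\log n+2\log p,$$
and then sets
$$\hat\omega_{mj}=\frac{\exp(-\tau\,\mathrm{BIC}_{mj}/2)}{\sum_{k=0}^p\exp(-\tau\,\mathrm{BIC}_{mk}/2)},\qquad \hat\beta^m_j=\hat\beta^{m-1}_j+\hat\omega_{mj}\hat\beta_{mj}.$$
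If a residual sum of squares vanishes, any probability vector may be used as the weights. Section 2.3 of [1] uses $\tau=1$, and Algorithm 1 there uses $\tau=2$. Smaller values flatten the weights, and $\tau=0$ gives equal weights. Each new residual is a convex combination of projections of the previous one, so $\|\hat Y^{(m)}\|$ is nonincreasing.

For an independent copy $X_*$ of the covariate vector, let
$$\mathcal R(b)=\mathbb E\{X_*^\top(b-\beta_0)\}^2,\qquad \mathcal R_m^*=\min_{\|b\|_0\le m}\mathcal R(b),$$
where $\|b\|_0$ counts the nonzero entries of $b$. We write $\mathcal R_m$ for the value of $\mathcal R$ at $\hat\beta^m$, after returning to the original scale of the covariates.

## 3. Theoretical properties

Define
$$v_j=\mathbf A^\top\mathbf x_j,\qquad \mathbf V=(v_1,\dots,v_p),\qquad \lambda_n=\sqrt{\log p/n},\qquad \zeta_n=\lambda_n\log n.$$
Thus $\mathbf x_j^\top\hat Y=v_j^\top Y$. We use the following conditions.

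**Condition 1:** The errors are i.i.d. with mean zero, finite variance $\sigma^2$, and a fixed, positive, continuously differentiable density $f$. The variable $\psi(\varepsilon_1)$ is sub-Gaussian, where $\psi=-f'/f$.

**Condition 2:** For a constant $L\ge1$ and an integer $s$, we have $\|\mathbf A\|_{\rm op}^2\le L$, $\|\mu\|^2\le Ln$, $|\mathcal O|\ge n/L$, and
$$\|\mathbf Vb\|^2\ge n\|b\|^2/L\qquad\text{whenever }\|b\|_0\le s.$$

**Condition 3:** The pairs $(X_i,\delta_i)$ are i.i.d., with $\mathbb Ex_j=0$ and $\mathbb Ex_j^2=1$. For a constant $C_1$, $\lambda_{\min}\{\mathrm{Cov}(X)\}\ge1/C_1$ and $\mathbb E(X^\top\beta_0)^2\le C_1$.

**Condition 4:** One of the following holds.

(a) No response is missing, and the $x_j$ are uniformly sub-Gaussian.

(b) The following hold for all $j,k$.

- $\pi(X)\ge C_0$ for a constant $C_0>0$.
- The covariate $x_j$ takes values in an interval $I_j\subseteq[-C_1,C_1]$, on which its density $f_j$ lies between $1/C_1$ and $C_1$.
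- The functions $f_j(t)$, $\pi_j(t)=\mathbb E(\delta\mid x_j=t)$ and $\mathbb E\{(1-\delta)x_k\mid x_j=t\}$ are $C_1$-Lipschitz on $I_j$.
- The kernel is a bounded symmetric density on $[-1,1]$, and the number of iterations $M$ satisfies $M^4\xi_n\to0$, where $\xi_n=h+\sqrt{\log p/(nh)}$.

Condition 1 covers the normal and $t_3$ errors used in the simulations of [1]. Condition 2 concerns the realized design, and Conditions 3 and 4 are sampling assumptions under which it holds. None of the conditions bounds the largest eigenvalue, requires sparsity of $\beta_0$, or limits the number of tied covariates. The assumption $y\perp\delta\mid x_j$ of [1] is not needed.

Put $\gamma_n=\Pr(\sum_{i=1}^n\varepsilon_i^2>2\sigma^2n)$, which tends to zero. Sums over $j\notin S$ run over $\{1,\dots,p\}\setminus S$.

**Theorem 3.1.** *Fix the design, $\mathcal O$ and $\mathbf A$, and assume Conditions 1 and 2. There is a constant $C_*$, depending only on $L$ and $f$, with the following property. Let $s\ge C_*M^4$, $0<\tau\le2$ and $0<r\le1$. With probability at least*
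$$1-\gamma_n-C_*\frac{M^4\zeta_n}{\tau r},$$
*there are sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_M$ with $|S_m\setminus S_{m-1}|\le1$ such that, for every $m\le M$:*

(i) *$\sum_{j\notin S_m}\hat\omega_{mj}\le n^{-2}$, provided that $\max_j|\hat\beta_{lj}|\ge2r$ for all $l\le m$;*

(ii) *$\sum_{j\notin S_m}|\hat\beta^m_j|\le9M^2r$.*

Part (i) says that, while the residual still carries signal, two new covariates do not share the weight. In particular, under these conditions the nearly equal weights suggested after Theorem 3.1 of [1] do not occur. Part (ii) needs no lower bound on the signal. It shows that $\hat\beta^m$ is within $O_p(M^6\zeta_n/\tau)$ of an $m$-sparse vector in the $\ell_1$ norm, when this rate tends to zero.

**Theorem 3.2.** *Assume Conditions 1, 3 and 4. Let $\tau=\tau_n\in(0,2]$ and $M=M_n$ satisfy $M^6\zeta_n/\tau\to0$. Then*
$$\max_{m\le M}\ \min_{\|b\|_0\le m}\|\hat\beta^m-b\|_1=O_p(M^6\zeta_n/\tau),$$
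*and, uniformly in $m\le M$,*
$$\sqrt{\mathcal R_m}\ \ge\ \sqrt{\mathcal R_m^*}-O_p(M^6\zeta_n/\tau).$$

Although all $p$ coefficients are updated at every iteration, $m$ iterations of IMA therefore cannot asymptotically outperform the best subset of size $m$. By uniformity, the same holds for any stopping rule capped at $M$. For $\tau\in\{1,2\}$ and $\log p\le n^\alpha$, the theorem allows $M\le n^a$ for every $a<(1-\alpha)/12$, subject to the bandwidth requirement when Condition 4(b) is used.

## 4. Examples

### 4.1. A one-factor model

Let $F,u_1,\dots,u_p,\varepsilon$ be independent standard normal variables, and let the data be complete, with
$$x_j=(F+u_j)/\sqrt2,\qquad y=\frac1p\sum_{j=1}^px_j+\varepsilon.\tag{4.1}$$
All marginal coefficients are equal, so this is a favorable case for averaging.

**Theorem 4.1.** *In model (4.1), let $p\ge n^2$ and $\lambda_n\to0$.*

(i) *If $0<\tau\le2$ and $M^{13/2}\zeta_n/\tau\to0$, then, uniformly in $m\le M$,*
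$$\mathcal R_m\ge\frac{1-o_p(1)}{2(m+1)}.$$

(ii) *There are absolute constants $c,C>0$ such that, if $0\le\tau\le c\lambda_n$, then with probability tending to one*
$$\big|\sqrt{\mathcal R_m}-2^{-m-1/2}\big|\le C\lambda_n\qquad\text{for all }m\le c/\lambda_n.$$

Suppose that $\log p\le n^\alpha$ and $0<a<(1-\alpha)/13$. To reach risk $n^{-a}$, the BIC weights need at least a constant multiple of $n^a$ iterations, whereas equal weights need $O(\log n)$.

For fixed $m\ge1$, the risk in (ii) tends to $4^{-m}/2$, which is below $\lim\mathcal R_m^*=1/(2m+2)$. Hence the best-subset barrier holds when $\tau\gg\lambda_n\log n$ and fails when $\tau\le c\lambda_n$. For fixed $M$, the requirement on $\tau$ in Theorem 3.2 is therefore sharp up to the factor $\log n$.

### 4.2. Ties created by the iteration

In both examples below, the data are complete, the errors are standard normal, $\tau=1$ and $p=n$. The columns $\mathbf x_4,\dots,\mathbf x_p$ are orthogonal to one another and to the first three, and $\mu$ lies in the span of the first three. Whenever the limiting marginal coefficients have a unique largest absolute value, all other weights are exponentially small in $n$.

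**Example 4.1.** Let $\mathbf u\perp\mathbf x_1$ with $\|\mathbf u\|^2=n$. Put $\mathbf x_2=(\mathbf u+\mathbf x_1)/\sqrt2$, $\mathbf x_3=(\mathbf u-\mathbf x_1)/\sqrt2$ and $\mu=4\mathbf x_1+\mathbf u$.

The first marginal coefficients tend to $(4,5/\sqrt2,-3/\sqrt2)$. So the first iteration fits $\mathbf x_1$, and $\hat\beta_{21}$ is exponentially small. Since $\hat\beta_{22}-\hat\beta_{23}=\sqrt2\,\hat\beta_{21}$ and $\hat\beta_{22}\to_p1/\sqrt2$, both $\hat\omega_{22}$ and $\hat\omega_{23}$ tend to $1/2$. After two iterations, the first three coefficients tend to $(4,2^{-3/2},2^{-3/2})$. Thus a bound on pairwise correlations, as in Condition 4 of [1], cannot replace the sparse eigenvalue bound.

**Example 4.2.** Let $\mathbf x_1\perp\mathbf x_2$ and $\mathbf x_1^\top\mathbf x_3=\mathbf x_2^\top\mathbf x_3=n/4$. Choose $\mu$ with $(\mathbf x_j^\top\mu/n)_{j\le3}=(3,2,9/4)$.

The first three iterations fit $\mathbf x_1,\mathbf x_2,\mathbf x_3$ in turn. They leave the limiting marginal coefficients $(0,2,3/2)$, $(0,0,1)$ and $(-1/4,-1/4,0)$. Both $\hat\beta_{41}$ and $\hat\beta_{42}$ equal $-\hat\beta_{33}/4$ up to exponentially small errors, so $\hat\omega_{41}$ and $\hat\omega_{42}$ tend to $1/2$. Covariates that have already entered can thus share the weight even in a well-conditioned design. This is why Theorem 3.1 concerns new covariates.

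## 5. Conclusions

Under Conditions 1, 3 and 4, and for as long as $M^6\zeta_n\to0$, IMA with BIC weights selects essentially at most one new covariate per iteration. Its prediction risk is then bounded below by the best-subset risk, up to a vanishing term. The one-factor model shows that this restriction can cost an exponential increase in the number of iterations, and that tempering the weights by a constant factor does not remove it.

## 6. Discussion and future work

We do not claim that the power $M^6$ is optimal. The bounds are not informative for the sample size $n=100$ and the 20 iterations considered in [1]. The largest number of iterations for which the conclusion holds is open, as is the need for the factor $\log n$.

Condition 4(b) excludes unbounded covariates and the Gaussian kernel, although Theorem 3.1 applies to them whenever Condition 2 holds. Model (4.1) has an unbounded largest eigenvalue, so it lies outside the assumptions of the consistency statement in Theorem 3.4 of [1]. Our proofs use none of the theorems of [1].

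## Appendix

Until the end of the proof of Theorem 3.1, the design, $\mathcal O$ and $\mathbf A$ are fixed, Conditions 1 and 2 hold, $M\le n$ and $s\ge2M$. Constants depend only on $L$ and $f$. Put
$$\mathbf Q=\mathbf A^\top\mathbf A,\qquad w=\mathbf QY,\qquad B=2L(L+2\sigma^2).$$
Then $\mathbf I\preceq\mathbf Q\preceq L\mathbf I$, $\|v_j\|^2\le Ln$ and $\Pr(\|\hat Y\|^2>Bn)\le\gamma_n$. Let $\mathbf P_S$ be the orthogonal projection onto the span of $\{v_k:k\in S\}$, and write $\boldsymbol\psi=(\psi(\varepsilon_i))_{i\in\mathcal O}$. Derivatives are taken with respect to $Y$.

**Lemma A.1.** *For $|S|<M$ and $j\notin S$, there is a nonrandom vector $d=d_{S,j}$ such that $\|d\|\le Cn^{-1/2}$, $v_j^\top d=1$, $v_k^\top d=0$ for $k\in S$, and $|v_k^\top d|\le Cs^{-1/2}$ for all $k\ne j$.*

*Proof of Lemma A.1.* Let $J$ be the complement of $S\cup\{j\}$, and put $s'=s-M\ge s/2$. Take any $b$ with $b_j=1$. Form $\tilde b$ by replacing $b_J$, if it is nonzero, with the mean of $s'$ independent random vectors. Each of these equals $\|b_J\|_1\operatorname{sign}(b_k)$ times the $k$-th coordinate vector with probability $|b_k|/\|b_J\|_1$, for $k\in J$. Then $\mathbb E\tilde b=b$, $\|\tilde b\|_0\le s$ and $\tilde b_j=1$, so
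$$n/L\le\mathbb E\|\mathbf V\tilde b\|^2\le\|\mathbf Vb\|^2+Ln\|b_J\|_1^2/s'.\tag{A.1}$$

Now let $b$ minimize $\frac12\|\mathbf Vb\|^2+n\|b_J\|_1/\sqrt{s'}$ subject to $b_j=1$, and put $e=\mathbf Vb$. The optimality conditions give $v_k^\top e=0$ for $k\in S$, $|v_k^\top e|\le n/\sqrt{s'}$ for $k\in J$, and
$$v_j^\top e=\|e\|^2+n\|b_J\|_1/\sqrt{s'}.$$
By (A.1), one of the last two terms is at least $n/(2L)$. Take $d=e/(v_j^\top e)$, and note that $\|d\|\le(v_j^\top e)^{-1/2}$. □

The BIC weights also depend on $\|\hat Y\|^2$, whose gradient is $2w$. The next lemma corrects $d$ so that it preserves this quantity.

**Lemma A.2.** *There are a function $\Lambda\ge0$ of $Y$ with $\mathbb E\Lambda\le C\sqrt M\lambda_n$, constants $c_1,c_2>0$, and smooth vector fields $U=U_{S,j}(Y)$, for $|S|<M$ and $j\notin S$, such that the following hold wherever $\|\hat Y\|^2\le2Bn$:*

(a) *$w^\top U=0$, and $v_k^\top U=0$ for $k\in S$;*

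(b) *$|v_k^\top U-I(k=j)|\le\theta$ for all $k$, where $\theta=C(s^{-1/2}+\Lambda)$;*

(c) *$|\boldsymbol\psi^\top U-\operatorname{div}U|\le C\Lambda$;*

(d) *if $\Lambda\le c_1$, then $\|\hat Y-\mathbf Xb\|\ge c_2\sqrt n$ whenever $\|b\|_0\le M$.*

*Proof of Lemma A.2.* Let $\phi=\tanh-\mathbb E\tanh(\varepsilon_1)$, $\boldsymbol\phi=(\phi(\varepsilon_i))_{i\in\mathcal O}$ and $\mathbf D=\operatorname{diag}\{\phi'(\varepsilon_i)\}$. Put $\nu=\mathbb E\{\varepsilon_1\tanh\varepsilon_1\}\operatorname{tr}\mathbf Q$, so that $cn\le\nu\le Cn$. Define
$$z=z_S=(\mathbf I-\mathbf P_S)\boldsymbol\phi,\qquad U=\nu^{-1}\{(w^\top z)d-(w^\top d)z\},$$
and
$$\begin{aligned}\Lambda={}&\max_{|S|\le M}\frac{\|\mathbf P_S\boldsymbol\phi\|+\|\mathbf P_S\boldsymbol\psi\|}{\sqrt n}+\max_{S,j}|d_{S,j}^\top\boldsymbol\psi|\\&+\frac{|w^\top\boldsymbol\phi-\nu|+|\boldsymbol\psi^\top\boldsymbol\phi-\operatorname{tr}\mathbf D|+M}{n}.\end{aligned}$$

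Each of $\boldsymbol\phi$ and $\boldsymbol\psi$ has independent, centered, sub-Gaussian entries. Condition 2 gives $\|\mathbf P_Sx\|^2\le(LM/n)\max_k(v_k^\top x)^2$ for every vector $x$, and there are at most $(p+1)^M$ pairs $(S,j)$. The sub-Gaussian maximal inequality therefore bounds the expectations of both maxima by $C\sqrt M\lambda_n$.

The variable $w^\top\boldsymbol\phi=\mu^\top\mathbf Q\boldsymbol\phi+\varepsilon^\top\mathbf Q\boldsymbol\phi$ has mean $\nu$ and variance at most $C(\|\mathbf Q\mu\|^2+\|\mathbf Q\|_F^2)\le Cn$. Integration by parts gives $\mathbb E(\psi\phi-\phi')(\varepsilon_1)=0$, so $\boldsymbol\psi^\top\boldsymbol\phi-\operatorname{tr}\mathbf D$ is centered, with variance at most $Cn$. This proves the bound on $\mathbb E\Lambda$.

Part (a) is immediate from the definition of $U$. On the stated region, $\|w\|+\|z\|\le C\sqrt n$ and $|w^\top d|\le C$. Moreover,
$$|w^\top z-\nu|\le Cn\Lambda,\qquad |v_k^\top z|\le\|v_k\|\,\|\mathbf P_{S\cup\{k\}}\boldsymbol\phi\|\le Cn\Lambda.\tag{A.2}$$
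Hence $|v_k^\top U-v_k^\top d|\le C\Lambda$, and Lemma A.1 gives (b).

In computing the divergence, the two terms $d^\top\mathbf Qz$ cancel. This leaves
$$\begin{aligned}\nu(\boldsymbol\psi^\top U-\operatorname{div}U)={}&(w^\top z)(\boldsymbol\psi^\top d)-d^\top\mathbf D(\mathbf I-\mathbf P_S)w\\&-(w^\top d)\{\boldsymbol\psi^\top\boldsymbol\phi-\operatorname{tr}\mathbf D-\boldsymbol\psi^\top\mathbf P_S\boldsymbol\phi+\operatorname{tr}(\mathbf P_S\mathbf D)\}.\end{aligned}$$
Each of the three terms is at most $Cn\Lambda$ in absolute value, which proves (c).

Finally, let $b$ be supported on $S$, with $|S|\le M$. The first bound in (A.2) still holds, and
$$(\mathbf Az_S)^\top(\hat Y-\mathbf Xb)=w^\top z_S\ge\nu-Cn\Lambda.$$
Since $\|\mathbf Az_S\|\le C\sqrt n$, part (d) follows. □

We now define an auxiliary randomized algorithm, with a parameter $t>0$. It starts from $S_0=\emptyset$ and $b_0=0$. At step $m$, put $R_m=\hat Y-\mathbf Xb_{m-1}$. The available *options* are the signed new covariates $(j,\pm)$, $j\notin S_{m-1}$, and one further option $\circ$, which adds no covariate. Their scores are
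$$T_m(j,\pm)=\pm\mathbf x_j^\top R_m,\qquad T_m(\circ)=\max_{k\in S_{m-1}}|\mathbf x_k^\top R_m|,$$
where an empty maximum is zero. The step has three parts.

1. Draw $a_m$ with probability $g_m(a)\propto\exp\{tT_m(a)\}$.
2. Set $S_m=S_{m-1}\cup\{j\}$ if $a_m=(j,\pm)$, and $S_m=S_{m-1}$ otherwise.
3. Obtain $b_m$ from $b_{m-1}$ by one IMA update in which the weights are renormalized over $S_m\cup\{0\}$, and each residual sum of squares is replaced by its maximum with 1.

Then $b_m$ is supported on $S_m$, and $\|R_m\|\le\|\hat Y\|$. Put $q_m=1-g_m(a_m)$.

**Lemma A.3.** *If $0<t\le1/M$ and $s\ge CM^4$ for a sufficiently large $C$, then*
$$\mathbb E\Big\{I(\|\hat Y\|^2\le Bn)\sum_{m=1}^Mq_m\Big\}\le CM^{5/2}\lambda_n/t,$$
*where the expectation is over $Y$ and the random options.*

*Proof of Lemma A.3.* Let $\chi\in[0,1]$ be a smooth function of $\|\hat Y\|^2$ that equals 1 on $[0,Bn]$ and vanishes beyond $2Bn$. It has compact support in $Y$ because $\mathbf Q\succeq\mathbf I$. Put $J_m=I(a_m\ne\circ)$ and $\alpha_m=\mathbb E(\chi J_mq_m)$.

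*Step 1: Differentiation along a fixed history.* Fix a possible sequence $a_1,\dots,a_m$ with $a_m=(j,\pm)$. Let $S=S_{m-1}$ and $U=\pm U_{S,j}$, with the sign of $a_m$. Given $Y$, this sequence has probability $W=\prod_{l\le m}g_l(a_l)$.

For the fixed sequence, $b_0,\dots,b_{m-1}$ and $T_1(\circ),\dots,T_m(\circ)$ are locally Lipschitz functions of $(v_k^\top Y)_{k\in S}$ and $\|\hat Y\|^2$. By Lemma A.2(a), their derivatives along $U$ vanish, and so does that of $\chi$. Write $v_{(k,\pm)}=\pm v_k$ and $v_\circ=0$. Then $\partial_UT_l(a)=v_a^\top U$ for $l\le m$, and
$$\partial_U\log g_l(a_l)=t\sum_{a\ne a_l}g_l(a)(v_{a_l}-v_a)^\top U.$$

Lemma A.2 gives $|v_{a_m}^\top U-1|\le\theta$, and $v_a^\top U\le\theta$ for every $a\ne a_m$. It also gives $v_{a_l}^\top U=0$ for $l<m$. Therefore
$$t^{-1}\partial_U\log W\ \ge\ q_m-\sum_{l<m}g_l(a_m)-2\theta\sum_{l\le m}q_l.\tag{A.3}$$

*Step 2: Integration by parts.* The field $\chi WU\prod_if(\varepsilon_i)$ is Lipschitz with compact support, so its divergence integrates to zero. By Lemma A.2(c),
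$$\mathbb E(\chi W\,\partial_U\log W)=\mathbb E\{\chi W(\boldsymbol\psi^\top U-\operatorname{div}U)\}\le C\,\mathbb E(W\Lambda).$$
Insert (A.3) and sum over all sequences with $a_m\ne\circ$. Their probabilities $W$ sum to at most one, so
$$\alpha_m\le\sum_{l<m}\mathbb E\{\chi J_mg_l(a_m)\}+2\sum_{l\le m}\mathbb E(\chi\theta q_l)+C\,\mathbb E\Lambda/t.$$

Since $g_l(\circ)\{1-g_l(\circ)\}\le\sum_{a\ne\circ}g_l(a)\{1-g_l(a)\}$, we have
$$\mathbb E(\chi q_l)\le2\alpha_l.\tag{A.4}$$
Using (A.4), $q_l\le1$ and $M\le1/t$, we obtain
$$\alpha_m\le\sum_{l<m}\mathbb E\{\chi J_mg_l(a_m)\}+\eta,\qquad \eta=Cs^{-1/2}\sum_{l=1}^M\alpha_l+C\,\mathbb E\Lambda/t.\tag{A.5}$$

*Step 3: Telescoping.* A covariate enters only once. Hence the options other than $\circ$ among $a_{l+1},\dots,a_M$ are distinct, were available at step $l$, and differ from $a_l$. It follows that
$$\sum_{m>l}J_mg_l(a_m)\le\sum_{a\notin\{\circ,a_l\}}g_l(a).$$
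Given $Y,a_1,\dots,a_{l-1}$, the right side has mean $\sum_{a\ne\circ}g_l(a)\{1-g_l(a)\}$. This is also the conditional mean of $J_lq_l$. Thus
$$\sum_{m>l}\mathbb E\{\chi J_mg_l(a_m)\}\le\alpha_l.$$

Summing (A.5) over $m\le k$ now gives $\sum_{m\le k}\alpha_m\le\sum_{l<k}\alpha_l+k\eta$, that is, $\alpha_k\le k\eta$. Hence $\sum_{k\le M}\alpha_k\le M^2\eta$. When $CM^2s^{-1/2}\le1/2$, the first term of $\eta$ can be absorbed into the left side. The result follows from (A.4) and the bound on $\mathbb E\Lambda$. □

*Proof of Theorem 3.1.* We may assume that $C_*M^4\zeta_n/(\tau r)\le1$. For large $C_*$, this ensures that $M\le n$, that $r\ge n^{-2}$, and that $n$ exceeds any prescribed constant. Put
$$D=3M\log n,\qquad t=\tau r/(2BD)\le1/M.$$
By Lemmas A.2 and A.3 and Markov's inequality, the event
$$\Big\{\|\hat Y\|^2\le Bn,\quad \Lambda\le c_1,\quad \mathbb E\Big(\sum_{m\le M}q_m\Bigm|Y\Big)\le\tfrac14\Big\}$$
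has at least the stated probability. Fix $Y$ in this event.

*Step 1: One history dominates.* Let $a_1^*,\dots,a_M^*$ be obtained by always choosing an option of largest score. Given the past, the randomized algorithm makes a different choice at step $m$ with probability
$$1-\max_ag_m(a)\le1-\sum_ag_m(a)^2,$$
and the right side is the conditional mean of $q_m$. The algorithm therefore follows the whole starred sequence with probability at least $3/4$.

From now on, $S_m$, $b_m$, $R_m$ and $T_m$ refer to that sequence. Each $g_m(a_m^*)$ is at least $3/4$, so
$$\sum_{k\notin S_m}\exp\{-t(T_m^*-|\mathbf x_k^\top R_m|)\}\le\tfrac13,\qquad T_m^*=\max_k|\mathbf x_k^\top R_m|.\tag{A.6}$$

*Step 2: Iterations with signal.* Let $N\in\{0,\dots,M\}$ be the largest integer such that $T_m^*\ge rn$ for all $1\le m\le N$. Fix $1\le m\le N$, and let $j\in S_m$ attain $T_m^*$. Denote by $\omega_k$ the unrestricted IMA weights computed from $R_m$. Since $\|R_m\|^2\le Bn$, for $k\ge1$ we have
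$$\frac{\omega_k}{\omega_j}=\left\{\frac{\|R_m\|^2-(T_m^*)^2/n}{\|R_m\|^2-(\mathbf x_k^\top R_m)^2/n}\right\}^{\tau n/2}\le\exp\Big\{-\frac{\tau r}{2B}\big(T_m^*-|\mathbf x_k^\top R_m|\big)\Big\}.$$
Here $\tau r/(2B)=Dt$ and $D\ge1$. Hence (A.6) gives
$$\sum_{k\notin S_m}\omega_k\le3^{-D}\le n^{-3M}.\tag{A.7}$$

Put $e_m=\|\hat\beta^m-b_m\|_1$. By Lemma A.2(d), all $p+1$ residual norms entering these weights are at least $c_2\sqrt n$. In particular, the truncation at 1 is inactive.

Suppose that $e_{m-1}\le c_2/2$. Replacing $b_{m-1}$ by $\hat\beta^{m-1}$ changes each residual norm by at most $\sqrt n\,e_{m-1}$. It thus changes each BIC value, and the weight vector in $\ell_1$, by at most $Cne_{m-1}$. The marginal coefficients are bounded by $\sqrt B$ and change by at most $e_{m-1}$. By (A.7), renormalizing over $S_m\cup\{0\}$ changes the weights by at most $2n^{-3M}$ in $\ell_1$. Consequently,
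$$\max\Big\{e_m,\ \sum_{k\notin S_m}\hat\omega_{mk}\Big\}\le Cne_{m-1}+Cn^{-3M}.$$
Since $e_0=0$ and $n$ is large, induction bounds the left side by $n^{2m-1-3M}\le n^{-2}$. This proves (i) and (ii) for $m\le N$.

*Step 3: The remaining iterations.* Suppose that $N<M$, and put $\rho_l=\max_j|\hat\beta_{lj}|$. Then $\rho_{N+1}<r+e_N\le2r$, so (i) is vacuous for $m>N$.

Let $H=\sum_{l=N+1}^M\rho_l$. For $N\le l\le M$, the vector $\Delta_l=\hat\beta^l-\hat\beta^N$ satisfies $\|\Delta_l\|_1\le H$. Residual norms are nonincreasing, so
$$\|\mathbf X\Delta_l\|^2\le2\Delta_l^\top\mathbf X^\top\hat Y^{(N+1)}\le4nrH.$$
Hence $\rho_{l+1}\le2r+2\sqrt{rH}$ for $N\le l<M$. Summing gives
$$H\le2Mr+2M\sqrt{rH}\le2Mr+2M^2r+H/2,$$
and so $H\le8M^2r$. Since $b_N$ is supported on $S_N\subseteq S_m$, for $m>N$ we conclude that
$$\sum_{j\notin S_m}|\hat\beta^m_j|\le e_N+H\le9M^2r.\qquad\square$$

**Lemma A.4.** *Assume Conditions 3 and 4, and let $M^4\lambda_n\to0$. There is a sequence $s$ with $s/M^4\to\infty$ that has the following property. For every $\epsilon>0$ there is a constant $L$ such that, for large $n$, Condition 2 holds with probability at least $1-\epsilon$.*

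*Proof of Lemma A.4.* The factors that rescale the columns are $1+O_p(\lambda_n)$ uniformly, so we may work with unscaled columns. Markov's inequality handles $\|\mu\|^2$, and Hoeffding's inequality handles $|\mathcal O|$.

Under Condition 4(a), $\mathbf A=\mathbf I$. Bernstein's inequality shows that $\mathbf X^\top\mathbf X/n$ is within $O_p(\lambda_n)$ of $\mathrm{Cov}(X)$, uniformly over the entries. It suffices to choose $s$ with $s/M^4\to\infty$ and $s\lambda_n\to0$.

Now assume Condition 4(b), and define
$$\hat\eta_j(t)=\frac1{nh}\sum_l\delta_lK\Big(\frac{x_{lj}-t}h\Big),\qquad \hat G_{jk}(t)=\frac1{nh}\sum_i\frac{(1-\delta_i)x_{ik}}{\hat\eta_j(x_{ij})}K\Big(\frac{t-x_{ij}}h\Big),$$
$$G_{jk}(t)=\frac{\mathbb E\{(1-\delta)x_k\mid x_j=t\}}{\pi_j(t)},\qquad u_k(X)=x_k+\frac1p\sum_jG_{jk}(x_j).$$
Given the covariates and the $\delta_i$, the $l$-th entry $v_{lk}$ of $v_k$ has mean $x_{lk}+p^{-1}\sum_j\hat G_{jk}(x_{lj})$.

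*Step 1: The sample Gram matrix.* Apply Bernstein's inequality to the kernel averages of $1$, $\delta_i$ and $(1-\delta_i)x_{ik}$ at each sample point, conditioning on the row that supplies the point. That row contributes $O\{1/(nh)\}$. By a union bound, with probability tending to one, all these averages are within $C\xi_n$ of their population counterparts. It follows that, uniformly in the indices:

- $\hat\eta_j(x_{ij})\ge c$, so the $\hat G_{jk}(x_{lj})$ and the conditional means of the column sums of $\mathbf A$ are bounded;
- if $x_{lj}$ is at least $2h$ from the endpoints of $I_j$, then $\hat\eta_j(x_{ij})=(\pi_jf_j)(x_{lj})+O(\xi_n)$ whenever $|x_{ij}-x_{lj}|\le h$, and hence $\hat G_{jk}(x_{lj})=G_{jk}(x_{lj})+O(\xi_n)$.

Bernstein's inequality also shows that, for every $j$, only a fraction $O(\xi_n)$ of the rows lie within $2h$ of an endpoint.

The donor draws contribute to each $v_{lk}$, and to each column sum of $\mathbf A$, independent terms bounded by $C/p$ with total variance at most $C/p$. With probability tending to one, all these quantities are therefore within $C\sqrt{\log p/p}\le C\xi_n$ of their conditional means.

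The matrix $\mathbf A$ thus has nonnegative entries, unit row sums and bounded column sums, so $\|\mathbf A\|_{\rm op}\le C$. Also, the $v_{lk}$ and $u_k$ are bounded, and $n^{-1}\sum_{l\in\mathcal O}|v_{lk}-u_k(X_l)|\le C\xi_n$ for all $k$. Hoeffding's inequality now gives
$$\max_{j,k}|v_j^\top v_k/n-\mathbb E(\delta u_ju_k)|=O_p(\xi_n).\tag{A.8}$$

*Step 2: The population Gram matrix.* Fix $b$, and put
$$Z=X^\top b,\qquad G_j=\frac{\mathbb E\{(1-\delta)Z\mid x_j\}}{\pi_j(x_j)},\qquad G=\frac1p\sum_jG_j.$$
Then $\sum_kb_ku_k=Z+G$. By conditioning and convexity,
$$\mathbb E\{(1-\delta)ZG\}=\frac1p\sum_j\mathbb E(\pi_jG_j^2)\ge C_0\,\mathbb EG^2.$$

Let $\kappa=[\mathbb E\{(1-\delta)Z^2\}]^{1/2}$. The Cauchy–Schwarz inequality gives
$$\kappa\|Z+G\|_{L^2}\ge\mathbb E\{(1-\delta)Z(Z+G)\}\ge\kappa^2+C_0\|G\|_{L^2}^2\ge2\kappa\sqrt{C_0}\,\|G\|_{L^2}.$$
Since $G=0$ when $\kappa=0$, in all cases $\|G\|_{L^2}\le\|Z+G\|_{L^2}/(2\sqrt{C_0})$. The triangle inequality then yields $\|Z\|_{L^2}\le3\|Z+G\|_{L^2}/(2\sqrt{C_0})$, and so
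$$\mathbb E\{\delta(Z+G)^2\}\ge C_0\|Z+G\|_{L^2}^2\ge\tfrac49C_0^2\,\mathbb EZ^2\ge\frac{4C_0^2}{9C_1}\|b\|^2.$$
Combine this with (A.8), choosing $s$ with $s/M^4\to\infty$ and $s\xi_n\to0$. □

*Proof of Theorem 3.2.* Fix $\epsilon>0$, and take $L$ and $s$ from Lemma A.4. Condition on the design, $\mathcal O$ and $\mathbf A$. Apply Theorem 3.1 with $r=C_*M^4\zeta_n/(\epsilon\tau)$, which is at most 1 for large $n$. With probability at least $1-2\epsilon-\gamma_n$, every $\hat\beta^m$ with $m\le M$ is within $9C_*M^6\zeta_n/(\epsilon\tau)$ of an $m$-sparse vector in $\ell_1$. This is the first assertion.

Returning to the original scale preserves supports and multiplies this distance by $1+o_p(1)$. Since $\mathbb Ex_j^2=1$, we have
$$\big|\sqrt{\mathcal R(b)}-\sqrt{\mathcal R(b')}\big|\le\|b-b'\|_1,\tag{A.9}$$
and the second assertion follows. □

*Proof of Theorem 4.1.* Here $\mathrm{Cov}(X)=(\mathbf I+\mathbf 1\mathbf 1^\top)/2$ and $\mathrm{Cov}(x_j,y)=c_0=(p+1)/(2p)$.

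(i) The best linear predictor based on any $k$ covariates explains variance $2c_0^2k/(k+1)$. Hence, uniformly in $m\le M=o(p)$,
$$\mathcal R_m^*=2c_0^2\Big(\frac1{m+1}-\frac1{p+1}\Big)=\frac{1+o(1)}{2(m+1)}.$$
Conditions 1, 3 and 4(a) hold, and the error term in Theorem 3.2 is $o_p(M^{-1/2})$. This proves (i).

(ii) With probability tending to one, the rescaling factors are $1+O(\lambda_n)$, and all entries of $\mathbf X^\top\mathbf X/n$, $\mathbf X^\top Y/n$ and $\|Y\|^2/n$ are within $O(\lambda_n)$ of their population values. We work on this event. All implied constants below are absolute.

Put $D_m=1-\mathbf 1^\top\hat\beta^m$. We show by induction that, for $m\le c/\lambda_n$,
$$\sum_{l\le m}\max_j|\hat\beta_{lj}|\le2,\qquad \max_{l\le m}\ \max_{0\le j\le p}\hat\omega_{lj}\le p^{-1/2}.\tag{A.10}$$
If this holds at $m-1$, then $\|\hat\beta^{m-1}\|_1\le2$ and $\|\hat\beta^{m-1}\|_\infty\le2p^{-1/2}\le2/n$. Therefore, uniformly in $j$,
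$$\hat\beta_{mj}=c_0-\tfrac12\mathbf 1^\top\hat\beta^{m-1}-\tfrac12\hat\beta_j^{m-1}+O(\lambda_n)=\tfrac12D_{m-1}+O(\lambda_n).\tag{A.11}$$

Each residual sum of squares at this iteration has the form $\|Y-\mathbf Xb\|^2$ with $\|b\|_1\le4$. It thus equals $n\{1+\mathcal R(b)+O(\lambda_n)\}$, which is at least $n/2$. By (A.11), the BIC values of the non-null models differ by $O(n\lambda_n)$. For small $c$, any two non-null weights consequently have ratio at most $\exp(C\tau n\lambda_n)\le p^{1/2}$.

Also $\mathrm{BIC}_{mj}-\mathrm{BIC}_{m0}\le3\log p$, so $\hat\omega_{m0}/\hat\omega_{mj}\le p^{3\tau/2}\le p^{1/2}$. The smallest non-null weight is at most $1/p$, which proves the second part of (A.10).

It now follows from (A.11) that $D_m=D_{m-1}/2+O(\lambda_n)$. Hence
$$D_m=2^{-m}+O(\lambda_n),\qquad \max_j|\hat\beta_{mj}|\le2^{-m}+O(\lambda_n).$$
The sum in (A.10) is thus at most $1+Cm\lambda_n\le2$, which completes the induction.

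Finally, $\|\hat\beta^m\|^2\le\|\hat\beta^m\|_1\|\hat\beta^m\|_\infty\le4/n$ and $\|\beta_0\|^2=1/p$. Therefore
$$\mathcal R(\hat\beta^m)=\tfrac12D_m^2+\tfrac12\|\hat\beta^m-\beta_0\|^2=\tfrac12D_m^2+O(1/n).$$
Returning to the original scale changes $\hat\beta^m$ by $O(\lambda_n)$ in $\ell_1$. By (A.9), $\sqrt{\mathcal R_m}=2^{-m-1/2}+O(\lambda_n)$. □
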